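\documentclass[10pt]{article}
\usepackage[a4paper,left=32mm,right=32mm,top=32mm,bottom=32mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\title{Black-box optimality of Parareal in the maximum norm on asynchronous schedules, and the gain from asynchrony}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Asynchronous iterations were brought into the Parareal scheme so that processors need not wait for one another. This paper determines how much accuracy can be drawn from such an execution. We consider problems specified by Lipschitz and consistency constants, and algorithms which can only evaluate the fine and coarse propagators. On every schedule in which the tasks of each time slice see nested information, Parareal with the freshest data has exactly the smallest worst-case error among all deterministic or randomized algorithms, in the maximum norm and in sufficiently high dimension. This error is an explicit sum over the chains of slices that the schedule has not completed. For schedules with a global clock, we also give lower bounds for affine problems, including in the Euclidean norm. We then take $p\to\infty$ slices, independent shifted exponential fine-solve durations and coarse sweeps of bounded duration. Decoupling the coarse sweep from the fine solves gives the optimal order of worst-case solution time. On a fixed interval, with a coarse method of order $r$ and tolerance $p^{-a}$, the limiting gain over synchronous Parareal tends to $1+1/r$ as $a$ grows. For dissipative problems needing $k=p^{o(1)}$ synchronous iterations, the gain is of order $\min\{k,\ln p\}$. On a fixed interval, the original distributed asynchronous scheme has a limiting worst-case speedup below $2$ over sequential integration.
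\end{abstract}

\section{Introduction}

The Parareal scheme \cite{LMT} solves an evolution problem on $p$ time slices by combining parallel applications of an accurate propagator $F$ with sequential applications of a cheap propagator $G$. Its convergence is well understood. It is superlinear on bounded intervals and linear for suitable dissipative problems \cite{GV,GH}, and tight bounds are available in the linear case \cite{South}. Pipelined and event-based implementations \cite{Aub,Berry} reduce idle time while computing the same iterates, and truncated coarse grids \cite{AT} shorten the sequential part. Magoul\`es and Gbikpi-Benissan \cite{MG} removed waiting altogether. They proved convergence under arbitrary admissible delays when $\|G\|+\|F-G\|<1$, and observed a gain in some experiments. Their cost model depends on the number $\kappa$ of asynchronous iterations, which they expected to stay within a constant factor of the synchronous number $k$. They left this relation open, and concluded that the pipeline structure severely restricts what asynchrony can bring.

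Behind this conclusion lies a question that the analysis of one scheme cannot settle. Given the evaluations and messages that a machine has had time to perform, what is the best accuracy that \emph{any} method can guarantee? We answer it exactly, for black-box methods and problems described by the usual Lipschitz and consistency constants. The only requirement on the schedule is that the tasks of each slice see nested information. In the maximum norm and in high dimension, the answer is the error of the update of \cite{MG} applied to the freshest data (Theorems \ref{th:upper} and \ref{th:lower}). No Krylov, Anderson or learned correction improves this guarantee, even by a constant factor. To our knowledge, this is new even for the synchronous schedule. For schedules with a global clock, the result persists for affine problems in a block maximum norm. In the Euclidean norm, with instantaneous coarse sweeps, it persists after a logarithmic change of the constants (Theorem \ref{th:affine}). Since the optimal error is explicit, we can then compute the worst-case gain from asynchrony in a model with random durations (Theorems \ref{th:bounded} to \ref{th:diss}).

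Lower bounds through hidden directions go back to Nemirovski and Yudin \cite{NY}. In optimization, Woodworth et al.\ \cite{Wood} described parallel algorithms by dependency graphs, and Tyurin \cite{Tyurin} treated arbitrary processor speeds; we borrow both points of view. Our treatment of affine problems is close in spirit to the block Krylov reduction of \cite{Chewi}. Limits on the acceleration of sequential fixed-point iterations appear in \cite{Nev,PR,JR}. Hannah and Yin \cite{HY} studied the $\ln p$ cost of synchronization under exponential delays for block fixed-point iterations. These works do not treat the two-level causal structure of Parareal.

Section \ref{sec:general} defines problems, schedules and algorithms. Section \ref{sec:parareal} proves the optimality results. Section \ref{sec:perf} deduces solution times and speedups, and Section \ref{sec:concl} concludes.

\section{General asynchronous time-parallel algorithms}
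\label{sec:general}

\subsection{Computational model}

Let $X$ be a finite-dimensional normed space. A problem consists of an initial value $u^{(0)}$ and of mappings $F_i,G_i:X\to X$, $1\le i\le p$. The solution and the coarse prediction are
\[
\lambda_i^*=F_i(\lambda_{i-1}^*),\qquad \lambda_i^0=G_i(\lambda_{i-1}^0),\qquad \lambda_0^*=\lambda_0^0=u^{(0)}.
\]
Put $D_i=F_i-G_i$. Given nonnegative numbers $\theta_i,\beta_i,\eta_i$, the problem is \emph{admissible} if
\begin{equation}\label{eq:class}
\operatorname{Lip}(G_i)\le\theta_i,\qquad \operatorname{Lip}(D_i)\le\beta_i,\qquad \|D_i(\lambda_{i-1}^0)\|\le\eta_i .
\end{equation}
These are the quantities on which the analyses in \cite{GH,MG} rest. No contraction is assumed.

A \emph{schedule} is a finite set of tasks with a strict partial order $\prec$. Each task belongs to a slice $i$. A \emph{coarse} task returns $G_i(x)$, and a \emph{fine} task returns both $F_i(x)$ and $G_i(x)$. The relation $e'\prec e$ means that the result of $e'$ can influence the input of $e$, as in the causal order of \cite{Lamport}. A \emph{view} is a set of tasks which contains all predecessors of its elements. The \emph{past} of $e$ is the view $P_e=\{e':e'\prec e\}$.

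We assume throughout that the pasts of the tasks of any one slice are nested. This holds whenever one processor chooses the inputs of that slice, whatever happens to the messages. It also holds for \emph{clocked} schedules, where each task has a start time $s_e\ge0$ and a delivery time $t_e>s_e$, and
\[
e'\prec e\iff t_{e'}\le s_e .
\]
In that case we put $P(t)=\{e:t_e\le t\}$, so that $P_e=P(s_e)$.

An \emph{algorithm} is given the constants, the prediction $\lambda^0$, the whole schedule and a random seed. For each task $e$, it chooses up to $q$ input points as measurable functions of these data and of the results in $P_e$. At a view $P$, it returns approximations $y_1,\dots,y_p$ computed in the same way from the results in $P$. Arithmetic and memory are free. A task may be left unused, so a method which selects its tasks from the data is covered by any schedule containing all its options.

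\subsection{Completed chains}

A \emph{chain} at slice $i$ is a nonempty set $w\subseteq\{1,\dots,i\}$. Its length is $|w|$ and, with $j=\min w$, its weight is
\[
\mu_i(w)=\eta_j\prod_{\substack{j<l\le i\\ l\in w}}\beta_l\prod_{\substack{j<l\le i\\ l\notin w}}\theta_l .
\]
It is \emph{completed} in a view $P$ if $P$ contains tasks $e_j\prec e_{j+1}\prec\dots\prec e_i$, where $e_l$ belongs to slice $l$ and is fine whenever $l\in w$. Our central quantity is
\begin{equation}\label{eq:E}
E_i(P)=\sum_{w\text{ at }i,\ \text{not completed in }P}\mu_i(w),\qquad E_0(P)=0 .
\end{equation}

Let $g_i(P)$ be the largest past of a task of slice $i$ in $P$, and let $f_i(P)$ be the largest past of a fine task of slice $i$ in $P$. Each is $\emptyset$ if there is no such task. Let $\chi_i(P)=1$ if $P$ contains no fine task of slice $i$, and $\chi_i(P)=0$ otherwise.

\begin{lemma}\label{lem:rec}
For every view $P$ and every $i\ge1$,
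\begin{equation}\label{eq:rec}
E_i(P)=\theta_iE_{i-1}(g_i(P))+\beta_iE_{i-1}(f_i(P))+\eta_i\chi_i(P).
\end{equation}
\end{lemma}
\begin{proof}
The chain $\{i\}$ gives the last term. Every other chain at $i$ is $w$ or $w\cup\{i\}$, for a chain $w$ at $i-1$. The first has weight $\theta_i\mu_{i-1}(w)$. It is completed in $P$ exactly when $w$ is completed at $i-1$ in the past of some task of slice $i$ in $P$, that is, by nestedness, in $g_i(P)$. The second has weight $\beta_i\mu_{i-1}(w)$, and the same argument applies with fine tasks.
\end{proof}

\section{Parareal asynchronous iterations}
\label{sec:parareal}

\subsection{Computational model}

Parareal \emph{with the freshest data} is defined by $\lambda_0(P)=u^{(0)}$ and
\begin{equation}\label{eq:parareal}
\lambda_i(P)=G_i\big(\lambda_{i-1}(g_i(P))\big)+(1-\chi_i(P))\,D_i\big(\lambda_{i-1}(f_i(P))\big).
\end{equation}
A task $e$ of slice $i$ receives the single input $\lambda_{i-1}(P_e)$. Since $\lambda_i(\emptyset)=\lambda_i^0$, the value \eqref{eq:parareal} is available from $\lambda^0$ and the results in $P$. This is the two-delay update of \cite{MG}, with both delays as small as the schedule permits. It needs neither the constants nor any knowledge of future tasks. Classical Parareal and the distributed asynchronous scheme of \cite{MG} are instances of it, on different schedules.

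\begin{theorem}\label{th:upper}
For every admissible problem, every view $P$ and every slice $i$,
\[
\|\lambda_i(P)-\lambda_i^*\|\le E_i(P).
\]
Equality holds for the scalar problem $u^{(0)}=0$, $G_i(x)=\theta_ix$, $D_i(x)=\beta_ix+\eta_i$.
\end{theorem}
\begin{proof}
We use induction on $i$ and subtract \eqref{eq:parareal} from $\lambda_i^*=G_i(\lambda_{i-1}^*)+D_i(\lambda_{i-1}^*)$. The terms in $G_i$ differ by at most $\theta_iE_{i-1}(g_i(P))$. If $\chi_i(P)=0$, the terms in $D_i$ differ by at most $\beta_iE_{i-1}(f_i(P))$. Otherwise $f_i(P)=\emptyset$, and
\[
\|D_i(\lambda_{i-1}^*)\|\le\eta_i+\beta_i\|\lambda_{i-1}^*-\lambda_{i-1}^0\|\le\eta_i+\beta_iE_{i-1}(\emptyset).
\]
Lemma \ref{lem:rec} gives the bound. For the scalar problem, $\lambda_i^*-\lambda_i(P)$ itself satisfies \eqref{eq:rec}.
\end{proof}

\subsection{Optimality}

The scalar problem is easy for other methods. We now construct problems on which no method does better. The idea is to give each view its own block of unknowns, and to let the propagators carry out the recurrence \eqref{eq:rec} on these blocks.

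\begin{theorem}\label{th:lower}
Consider a schedule with $S$ tasks, a view $P$, an integer $q\ge1$ and $0<\gamma<1$. There is a space $X$ with the maximum norm, of dimension at most
\[
(S+2)\,n,\qquad n=\left\lceil\log_2\frac{qS(S+2)+p}{\gamma}\right\rceil,
\]
such that every algorithm has an admissible problem on $X$ for which its output at $P$ satisfies, with probability at least $1-\gamma$,
\[
\|y_i-\lambda_i^*\|_\infty\ge E_i(P)\qquad\text{for all } i\in\{1,\dots,p\}.
\]
\end{theorem}
\begin{proof}
Let $\mathcal V$ consist of $\emptyset$, $P$ and all the pasts $P_e$. Then $|\mathcal V|\le S+2$, and $g_i$ and $f_i$ take values in $\mathcal V$. Take $X=(\R^n)^{\mathcal V}$. For $Q\in\mathcal V$, draw independent uniform vectors $z_Q\in\{-1,1\}^n$, and set
\[
\psi_Q(x)=\max\Big\{0,\ \min_{1\le\nu\le n}z_{Q,\nu}\,x_{Q,\nu}\Big\}.
\]
This function is $1$-Lipschitz. It vanishes unless the block $x_Q$ has exactly the signs $z_Q$. Define $u^{(0)}=0$ and
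\begin{equation}\label{eq:hard}
G_i(x)_Q=\theta_i\,\psi_{g_i(Q)}(x)\,z_Q,\qquad
D_i(x)_Q=\big(\beta_i\,\psi_{f_i(Q)}(x)+\eta_i\chi_i(Q)\big)z_Q .
\end{equation}
Then $\lambda^0=0$ and \eqref{eq:class} holds. By \eqref{eq:rec} and induction on $i$,
\begin{equation}\label{eq:sol}
(\lambda_i^*)_Q=E_i(Q)\,z_Q .
\end{equation}

Consider a modified run of the algorithm, with the same seed, in which each task $e$ is answered by \eqref{eq:hard} after replacing $\psi_{Q'}$ by zero for all $Q'\supseteq P_e$. We claim that, if $e\in Q$, the modified formulas for $e$ do not involve $z_Q$. This vector could enter in two ways. The first is through $\psi_Q$, which has been removed since $Q\supseteq P_e$. The second is through the output block $Q$. If $e$ belongs to slice $i$, then $g_i(Q)\supseteq P_e$, so this block of $G_i$ is zero. If $e$ is fine, then also $f_i(Q)\supseteq P_e$ and $\chi_i(Q)=0$, so this block of $D_i$ is zero. This proves the claim.

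Since $Q$ contains the predecessors of its elements, induction along $\prec$ shows that the modified results in $Q$ are functions of the seed and of $(z_{Q'})_{Q'\ne Q}$. Hence each modified input of a task $e$ is independent of $z_Q$, for each $Q\supseteq P_e$. Likewise, the modified outputs are independent of $z_P$. A point $x$ independent of $z_Q$ has $\psi_Q(x)>0$ with probability at most $2^{-n}$. Thus, outside an event of probability at most $(qS|\mathcal V|+p)2^{-n}\le\gamma$, every removed term is actually zero at the modified inputs, and $\psi_P$ vanishes at all modified outputs.

In that case, a second induction along $\prec$ shows that the true and modified runs coincide. Each $y_i$ then has a coordinate $\nu$ with $z_{P,\nu}(y_i)_{P,\nu}\le0$. By \eqref{eq:sol}, its error in this coordinate is at least $E_i(P)$. Averaging provides a fixed choice of the vectors $z_Q$ for which this happens with probability at least $1-\gamma$ over the seed.
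\end{proof}

Theorems \ref{th:upper} and \ref{th:lower} identify $E_i(P)$ as the exact minimax error. The dimension depends only logarithmically on the number $q$ of points per task.

\begin{remark}
Derivatives do not help. Replace $\psi_Q$ in \eqref{eq:hard} by a mollification of $\max\{0,\psi_Q-2\sigma\}$ with radius $\sigma$. The new function is smooth, $1$-Lipschitz, within $3\sigma$ of $\psi_Q$, and zero near every point where $\psi_Q=0$. The same proof then covers tasks returning derivatives of all orders, with a lower bound which tends to $E_i(P)$ as $\sigma\to0$.
\end{remark}

\begin{corollary}\label{cor:sync}
Let the constants be independent of $i$. Consider $k$ rounds, each made of simultaneous fine tasks on all slices, followed by one or more coarse sweeps. The minimax error at slice $i$, in the sense of Theorems \ref{th:upper} and \ref{th:lower}, is
\begin{equation}\label{eq:levels}
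\sum_{l>k}M_{i,l},\qquad M_{i,l}=\sum_{|w|=l}\mu_i(w)=\eta\beta^{l-1}\sum_{m=0}^{i-l}\binom{l-1+m}{m}\theta^m ,
\end{equation}
and it is attained by $k$ classical Parareal iterations.
\end{corollary}
\begin{proof}
Successive fine tasks must belong to different rounds, and the sweeps provide the coarse tasks between and after them. So $w$ is completed if and only if $|w|\le k$. With one sweep per round, \eqref{eq:parareal} is the classical iteration. The formula for $M_{i,l}$ counts chains by the number $m$ of factors $\theta$ in their weight.
\end{proof}

\subsection{Affine problems and Euclidean norms}

The mappings \eqref{eq:hard} are nonlinear, whereas \cite{MG} mainly considers affine propagators. We treat these on clocked schedules. After relabeling, all times are integers and the output is due at time $N\ge1$. Tasks delivered later are discarded. We write $E_i(t)$ and $\chi_i(t)$ for the values at $P(t)$. We write $g_i(t)$ and $f_i(t)$ for the latest start time of a task, respectively a fine task, of slice $i$ in $P(t)$, with value $0$ if there is none.

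Let
\[
V_t=\{m\in\R^{\{0,\dots,N\}}:m(s)=0\text{ for all }s\ge t\}.
\]
Call matrices $A_i,B_i$ and vectors $b_i$ \emph{causal} if $A_iV_{s_e}\subseteq V_{t_e}$ for every task $e$ of slice $i$, and if also $B_iV_{s_e}\subseteq V_{t_e}$ and $b_i\in V_{t_e}$ when $e$ is fine. Define
\[
m_0=0,\qquad m_i=(A_i+B_i)m_{i-1}+b_i .
\]

\begin{lemma}\label{lem:lift}
Take causal data, a unit vector $z\in\R^n$ with $n>qS(N+1)$, and $R=\operatorname{diag}(R_0,\dots,R_N)$, where the $R_t$ are independent Haar orthogonal matrices of order $n$. On the problem
\[
u^{(0)}=0,\quad G_i(x)=R(A_i\otimes I)R^{\mathsf T}x,\quad D_i(x)=R(B_i\otimes I)R^{\mathsf T}x+R(b_i\otimes z),
\]
the output of every algorithm at $P(N)$ satisfies
\[
\mathbb E\,\|(y_i-\lambda_i^*)_N\|_2\ge\Big(1-\frac{qS(N+1)}n\Big)|m_i(N)| .
\]
\end{lemma}
\begin{proof}
We have $\lambda^0=0$ and $(\lambda_i^*)_N=m_i(N)R_Nz$. We sample the matrices only as they are needed. Let $W_t$, initially $\{0\}$, be the subspace on which $R_t$ has been revealed. By invariance of Haar measure, given the history, the $R_t$ are independent, and each maps $W_t^\perp$ onto $(R_tW_t)^\perp$ by a uniform isometry.

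To compute $R_tv$, we add $v$ to $W_t$ and draw the image of the new direction, if any. To compute $R_t^{\mathsf T}v$ with $v\notin R_tW_t$, we need the preimage of one new unit vector, which is uniform on the unit sphere of $W_t^\perp$. We draw it by projecting and normalizing a fresh standard Gaussian vector. This enlarges $W_t$ by exactly that Gaussian vector.

Process the events in time order, with deliveries before starts at equal times. At the start of a task, compute $\tilde x=R^{\mathsf T}x$ for each input $x$. At its delivery, apply $R$ to $(A_i\otimes I)\tilde x$ and, if the task is fine, to $(B_i\otimes I)\tilde x+b_i\otimes z$. A list of $qS(N+1)$ independent Gaussian vectors suffices. Let $H$ be its span.

We claim that $W_t\subseteq H$ as long as the clock has not passed $t$. A start adds only vectors from the list. By causality, a delivery at time $t_e\le t$ adds to $W_t$ only combinations of blocks $\tilde x_s$ with $s\ge s_e$. Such a block belonged to $W_s$ at time $s_e\le s$, hence to $H$ by induction. This proves the claim, and so $W_N\subseteq H$ at the end.

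Given the final history, $y_i$ is fixed. The vector $R_Nz$ is a fixed vector plus a symmetrically distributed vector of norm $\operatorname{dist}(z,W_N)$. Since $\|u+v\|_2+\|u-v\|_2\ge2\|v\|_2$, the expected error is at least $|m_i(N)|\,\mathbb E\operatorname{dist}(z,H)$. Finally,
\[
\mathbb E\operatorname{dist}(z,H)\ge\mathbb E\operatorname{dist}(z,H)^2=1-qS(N+1)/n. \qedhere
\]
\end{proof}

Call $w=\{i_1<\dots<i_l\}$ \emph{blocked} if $P(N)$ contains no fine tasks $e_1\prec\dots\prec e_l$ on the slices $i_1,\dots,i_l$. When coarse sweeps can be inserted instantaneously, these are exactly the uncompleted chains. Put
\[
d=\max_{i}\max_{0\le t\le N}\big(t-f_i(t)\big),\qquad L=\lceil\log_2d\rceil,\qquad \Lambda=\sqrt2\,(L+1).
\]

\begin{theorem}\label{th:affine}
Consider a clocked schedule as above, $0<\gamma<1$, and $X=(\R^n)^{N+1}$ with $n\ge qS(N+1)/\gamma$. In each of the following cases, for every algorithm and slice $i$, there is an admissible affine problem on which the expected error at time $N$ is at least $(1-\gamma)\mathcal E$.
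\begin{enumerate}
\item[(a)] The norm is $\max_t\|x_t\|_2$, and $\mathcal E=E_i(N)$.
\item[(b)] The norm is Euclidean, and $\mathcal E$ is the largest weight of an uncompleted chain at $i$.
\item[(c)] The norm is Euclidean, the coarse propagators are $G_l=\theta_lI$, and
\[
\mathcal E=\sum_{w\text{ at }i,\ \text{blocked}}\Lambda^{-|w|}\mu_i(w).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
In each case we apply Lemma \ref{lem:lift} and then fix $R$ by averaging.

(a) Take
\[
A_lm=\theta_l\,m\circ g_l,\qquad B_lm=\beta_l\,m\circ f_l,\qquad b_l=\eta_l\chi_l .
\]
For a task $e$ of slice $l$ and $t\ge t_e$, we have $g_l(t)\ge s_e$. If $e$ is fine, we also have $f_l(t)\ge s_e$ and $\chi_l(t)=0$. So the data are causal. Each matrix row has at most one nonzero entry, which gives \eqref{eq:class}. By \eqref{eq:rec}, $m_i=E_i$.

(b) Fix an uncompleted chain $w$, with $j=\min w$. Put $\tau_i=N$. For $l=i,\dots,j+1$, put $\tau_{l-1}=f_l(\tau_l)$ if $l\in w$, and $\tau_{l-1}=g_l(\tau_l)$ otherwise. The proof of Lemma \ref{lem:rec} shows that $\chi_j(\tau_j)=1$. In the data of (a), keep the entry $\tau_j$ of $b_j$. For $j<l\le i$, keep the entry $(\tau_l,\tau_{l-1})$ of $B_l$ if $l\in w$, and that of $A_l$ otherwise. Set all other entries to zero. Causality is preserved, \eqref{eq:class} holds in the Euclidean norm, and $m_i(N)=\mu_i(w)$.

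(c) We construct a Hilbert norm in which composition with each $f_l$ is nearly bounded, by the dyadic decomposition familiar from the Rademacher--Menshov inequality. Extend each $m$ by zero beyond $N$, and put $f_l(t)=t$ there. Let $\mathcal D$ be the family of intervals $[j2^\nu,(j+1)2^\nu]$ with $j\ge0$ and $0\le\nu\le L$, and set
\[
\|m\|_*^2=\sum_{[s,t]\in\mathcal D}\big(m(s)-m(t)\big)^2 .
\]
The function $f_l$ is nondecreasing, and $t-2^L\le f_l(t)\le t$. For $[s,t]\in\mathcal D$, the interval $[f_l(s),f_l(t)]$ therefore has length at most $2^{L+1}$. It is tiled by the maximal members of $\mathcal D$ that it contains, at most two of each length. By Cauchy--Schwarz, the squared increment of $m$ over it is at most $2(L+1)$ times the sum of the squared increments over these tiles. Intervals $[s,t]$ of the same length have non-overlapping images, so each tile is used at most $L+1$ times in all. Hence
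\[
\|m\circ f_l\|_*\le\Lambda\|m\|_* .
\]
The extended function $\chi_l$ has a single unit jump, so $\|\chi_l\|_*=\sqrt{L+1}\le\Lambda$.

Take $A_l=\theta_lI$, $B_lm=\Lambda^{-1}\beta_l\,m\circ f_l$ and $b_l=\Lambda^{-1}\eta_l\chi_l$. These data are causal, and the argument of Lemma \ref{lem:rec} gives $m_i(N)=\mathcal E$. Orthonormalize the canonical basis for $\|\cdot\|_*$, in the order $0,\dots,N$. This preserves every $V_t$, so the data remain causal in the new coordinates, where they satisfy the required Euclidean bounds. The last new coordinate of $m_i$ has modulus $\operatorname{dist}_*(m_i,V_N)$. The term $[N,N+1]$ of the norm shows that this is at least $|m_i(N)|=\mathcal E$.
\end{proof}

Case (c) says that, in the Euclidean norm, no algorithm gains more than Parareal with instantaneous sweeps would gain from dividing $\beta$ and $\eta$ by $\Lambda$. Since $G_l$ is known there, coarse tasks can be deleted before the times are relabeled. Synchronous rounds then have $d=1$ and $\Lambda=\sqrt2$. In general, some growth of $\Lambda$ is unavoidable.

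\begin{proposition}\label{prop:gap}
In Theorem \ref{th:affine}(c), $\Lambda$ cannot be replaced by a constant independent of the schedule.
\end{proposition}
\begin{proof}
Let $N=2^b$ and let all coarse propagators be the identity. Take $N$ source slices with $(\beta,\eta)=(0,1)$. The defect of source $j$ is a constant vector $v_j$, and its only fine task starts at $0$ and is delivered at $j$. For each dyadic block $J\subseteq\{1,\dots,N\}$ with $|J|\ge2$ and halves $J^-<J^+$, insert a slice after source $\max J$ and before the next source. This slice has $(\beta,\eta)=(\sigma,0)$, and its only fine task starts at $\max J^-$ and is delivered at $N$. The pairs formed by a source $j\in J^+$ and the slice $J$ are blocked. So $\mathcal E\ge\sigma bN/(2\Lambda^2)$ at the last slice.

Write $v(J)=\sum_{j\in J}v_j$. An algorithm can evaluate $D_J$ at the extrapolated point
\[
x_J=u^{(0)}+\sum_{j\le\max J^-}v_j+v(J^-),
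\]
and return $u^{(0)}+\sum_jv_j+\sum_JD_J(x_J)$. The exact input of slice $J$ is $x_J+v(J^+)-v(J^-)+O(\sigma)$, uniformly over admissible problems in any dimension. Up to $O(\sigma^2)$, the error is thus at most
\[
\sigma\sum_J\|v(J^+)-v(J^-)\|_2\le\sigma\Big(\sum_J|J|\Big)^{1/2}\Big(\sum_J\frac{\|v(J^+)-v(J^-)\|_2^2}{|J|}\Big)^{1/2}\le\sigma N\sqrt b ,
\]
by Bessel's inequality for the Haar system. Letting $\sigma$ and $\gamma$ tend to zero shows that any valid factor satisfies $\Lambda^2\ge\sqrt b/2$.
\end{proof}

\section{Performance analysis}
\label{sec:perf}

\subsection{Computational cost}

It remains to choose the schedule. We describe a machine by nondecreasing functions $\phi_i$, with $\phi_i(s)\ge s+c$ for some $c>0$. A fine task started on slice $i$ at time $s$ is delivered at time $\phi_i(s)$. This allows unequal speeds, slowdowns and interruptions. A clocked schedule is \emph{feasible} if $t_e\ge\phi_i(s_e)$ for each fine task $e$ of each slice $i$. It may contain arbitrarily fast coarse tasks and any number of simultaneous fine tasks, and it may be chosen with full knowledge of the machine.

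The \emph{solution time} of a method is the first time at which it guarantees an error at most $\eps$ on all slices, for all admissible problems in all spaces $X$. For a randomized method, we ask for success probability at least $1/2$. For $w=\{i_1<\dots<i_l\}$, put $\phi_w=\phi_{i_l}\circ\dots\circ\phi_{i_1}(0)$, and define
\[
\T(\phi)=\min\Big\{t\ge0:\ \max_i\sum_{w\text{ at }i,\ \phi_w>t}\mu_i(w)\le\eps\Big\}.
\]

The \emph{decoupled scheme} uses one coarse processor and $p$ fine processors. Initially $\lambda=\lambda^0$ and all corrections $v_i$ are zero.
\begin{itemize}
\item The coarse processor repeatedly reads the latest corrections, computes $\lambda_i:=G_i(\lambda_{i-1})+v_i$ for $i=1,\dots,p$, and publishes $\lambda$. Each sweep takes time $\delta>0$, communication included.
\item Fine processor $i$ repeatedly reads the latest published $\lambda_{i-1}$ and delivers $v_i:=D_i(\lambda_{i-1})$.
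\end{itemize}
Dedicated coarse processors are also used in asynchronous spatial domain decomposition \cite{Glusa}. The scheme is an instance of \eqref{eq:parareal}. Its order is generated by placing the coarse tasks in sequence, each fine task after the sweep that it reads, and each sweep after the fine tasks delivered by its start.

\begin{theorem}\label{th:machine}
On every machine, every method on a feasible schedule has solution time at least $\T_{\min}:=\T(\phi)$. The solution time of the decoupled scheme satisfies
\[
\T_{\min}\le\T_{\rm dec}\le\T(\hat\phi),\qquad \hat\phi_i=\phi_i\circ\phi_i+2\delta .
\]
In particular, if $\phi_i(s)=s+\tau_i$, then $\T_{\rm dec}\le2(1+\delta/\min_i\tau_i)\,\T_{\min}$.
\end{theorem}
\begin{proof}
By monotonicity, a chain completed by time $t$ has $\phi_w\le t$. The lower bounds follow from Theorem \ref{th:lower}.

In the decoupled scheme, for any time $s$, processor $i$ starts a task in $[s,\phi_i(s)]$. This task follows every sweep published by time $s$, and it is delivered by $\phi_i(\phi_i(s))$. A sweep following it is published by $\hat\phi_i(s)$. Apply this observation successively to the elements of $w$, and use the sweeps for the coarse tasks between and after them. Then $w$ is completed, at every slice $i\ge\max w$, in a sweep published by time $\hat\phi_w$. Theorem \ref{th:upper} gives the upper bound. In the last case, $\hat\phi_w\le2(1+\delta/\min_i\tau_i)\phi_w$ for all $w$.
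\end{proof}

\subsection{Performance gain}

We now consider identical processors with random durations. Let $\Pi_1,\dots,\Pi_p$ be independent Poisson processes of rate $1$, and let $\phi_i(s)$ be the first point of $\Pi_i$ after $s+c$. Successive fine tasks then have independent durations, each equal to $c$ plus a standard exponential variable. Large $c$ corresponds to small relative fluctuations.

We keep $c$ and $\delta$ fixed as $p\to\infty$. This is the regime in which a whole coarse sweep costs at most a constant times one fine task. The constants $\theta,\beta,\eta$ are independent of $i$, and all limits are in probability. The variable $\hat\phi_w-2|w|(c+\delta)$ is a sum of $2|w|$ independent standard exponentials. Hence, for $0<\xi<1$,
\begin{equation}\label{eq:chernoff}
\mathbb P(\hat\phi_w>t)\le K^{|w|}e^{-\xi t},\qquad K=e^{2(c+\delta)}(1-\xi)^{-2}.
\end{equation}

\begin{proposition}\label{prop:sync}
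For $1\le k\le p^{o(1)}$, the time of $k$ synchronous iterations is $(1+o(1))\,k\ln p$. Pipelined or event-based execution of the same task dependencies does not improve this equivalent.
\end{proposition}
\begin{proof}
The maximum of $m$ independent standard exponentials has mean $\ln m+O(1)$ and variance at most $2$. With barriers, the iterations have independent durations, each equal to $c+\delta$ plus such a maximum with $m=p$.

Conversely, for $i_1<\dots<i_k$, the fine task of iteration $l$ on slice $i_l$ depends on that of iteration $l-1$ on slice $i_{l-1}$. Any execution thus takes time at least $\max_{|w|=k}\phi_w$. Form $k$ consecutive groups of $\lfloor p/k\rfloor$ slices. In each group, choose the slice maximizing $\phi_i(s)$, where $s$ is the time reached so far. The final time is at least a sum of $k$ independent maxima with $m=\lfloor p/k\rfloor$. Chebyshev's inequality concludes the proof.
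\end{proof}

We write $\T_{\rm sync}$ for the synchronous solution time. Consider first a fixed time interval and a coarse method of order $r>0$. The usual scaling \cite{GH} is, for a constant $C$,
\begin{equation}\label{eq:scaling}
|\theta-1|\le C/p,\qquad C^{-1}\le p^{r+1}\beta\le C,\qquad C^{-1}\le p^{r+1}\eta\le C .
\end{equation}

\begin{theorem}\label{th:bounded}
On the random machine, assume \eqref{eq:scaling} and $\eps=p^{-a}$, where $a>r$ and $a/r$ is not an integer. Let $x^*=\inf\{x>0:r\lceil x\rceil+x>a\}$. Then
\[
\frac{\T_{\min}}{\ln p}\to x^*,\qquad \frac{\T_{\rm dec}}{\ln p}\to x^*,\qquad \frac{\T_{\rm sync}}{\ln p}\to\lfloor a/r\rfloor .
\]
The limiting gain $\lfloor a/r\rfloor/x^*$ tends to $1+1/r$ as $a\to\infty$.
\end{theorem}
\begin{proof}
For large $p$ and some constant $C_1$, all chains satisfy
\begin{equation}\label{eq:weights}
C_1^{-|w|}\le p^{(r+1)|w|}\mu_i(w)\le C_1^{|w|}.
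\end{equation}
For fixed $k$, the maximum over $i$ of the error \eqref{eq:levels} is therefore of order $p^{-r(k+1)}$. So $\lfloor a/r\rfloor$ iterations are needed for large $p$, and Proposition \ref{prop:sync} gives the third limit.

Let $x>0$ be a non-integer, $j=\lceil x\rceil$ and $t=x\ln p$. The function $r\lceil x\rceil+x$ is strictly increasing. If $x>x^*$, choose $\xi<1$ such that $\xi x>j-1$ and $rj+\xi x>a$. By \eqref{eq:chernoff}, the probability that some chain of length less than $j$ has $\hat\phi_w>t$ is $O(p^{j-1-\xi x})=o(1)$. By \eqref{eq:weights}, the longer chains with $\hat\phi_w>t$ contribute, at every slice, at most
\[
Y=\sum_{|w|\ge j}(C_1p^{-r-1})^{|w|}\,\mathbf 1_{\{\hat\phi_w>t\}},\qquad
\mathbb EY\le p^{-\xi x}\sum_{l\ge j}(C_1Kp^{-r})^l=o(\eps).
\]
Markov's inequality and Theorem \ref{th:machine} give $\mathbb P(\T_{\rm dec}\le t)\to1$.

If $x<x^*$, then $rj+x<a$. Form $j$ consecutive groups of $\lfloor p/j\rfloor$ slices. Let $I_l$ be the set of slices of group $l$ whose Poisson process has no point in $((l-1)t/j,\,lt/j]$. Its size is binomial with mean $\lfloor p/j\rfloor p^{-x/j}\to\infty$. With probability tending to one, each size is at least half this mean. For $i\in I_l$ and $s\ge(l-1)t/j$, we have $\phi_i(s)>lt/j$. Thus every chain with one element in each $I_l$ has $\phi_w>t$. By \eqref{eq:weights}, their total weight at slice $p$ is at least a constant times $p^{j-x}p^{-(r+1)j}=p^{-rj-x}$, which exceeds $\eps$ for large $p$. So $\mathbb P(\T_{\min}>t)\to1$.

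This proves the first two limits. The last statement follows from $(a-r)/(r+1)\le x^*\le a/(r+1)$.
\end{proof}

In this regime, at high accuracy, the best use of asynchrony is worth as much as one more order in the coarse method.

The distributed scheme of \cite[Algorithm 2]{MG} behaves very differently. In that scheme, which we call \emph{coupled}, processor $i$ runs fine tasks back to back. After each one, it reads the latest value from processor $i-1$, applies $G_i$, sends its update, and starts the next fine task from the value just read. We charge nothing for its coarse tasks or messages, and write $\T_{\rm cpl}$ for its solution time.

\begin{theorem}\label{th:coupled}
Under the assumptions of Theorem \ref{th:bounded},
\[
\frac{\T_{\rm cpl}}p\to h:=\frac{(1+c)^2+1}{2(1+c)} .
\]
Its speedup over sequential fine integration tends to $(1+c)/h<2$.
\end{theorem}
\begin{proof}
The sending times of processor $l$ form a renewal process. Let $\rho_l(s)$ be the first one after $s$. The duration $Z$ of a task is non-lattice with finite variance, so the renewal theorem for the mean residual life \cite[Chapter XI]{Feller} gives
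\[
\mathbb E[\rho_l(s)-s]\to\frac{\mathbb EZ^2}{2\,\mathbb EZ}=h\qquad(s\to\infty).
\]
Fix a chain $w$ with $j=\min w$. Let $U_l$ be the first time at which $w\cap\{1,\dots,l\}$ is completed in the view sent by processor $l$. Then $U_j=\phi_j(0)$ and, almost surely, for $l>j$,
\[
U_l=\rho_l(U_{l-1})\quad(l\notin w),\qquad U_l=\phi_l(\rho_l(U_{l-1}))\quad(l\in w).
\]
Put $U_{j-1}=0$. The time $U_{l-1}$ depends only on $\Pi_1,\dots,\Pi_{l-1}$. Moreover, $\rho_l(s)$ is a point of $\Pi_l$ in $(s,\phi_l(s)]$. Given the preceding processes, the increment $U_l-U_{l-1}$ therefore has a mean $h_l\ge1$, and it is stochastically bounded by $2c$ plus the sum of two independent standard exponentials.

The martingale $U_i-\sum_{l=j}^ih_l$ thus has increments with uniformly bounded moments of every order. By the Burkholder--Davis--Gundy inequality, for fixed $\gamma>0$ and $\nu\ge2$, its maximum modulus exceeds $\gamma p$ with probability $O(p^{-\nu/2})$. Take $k=\lfloor a/r\rfloor$ and $\nu>2k$. With probability tending to one, the bound $\gamma p$ holds for all chains of length at most $k$ at once.

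On this event, $U_{l-1}\ge\gamma p$ as soon as $l\ge j+2\gamma p$. Hence $h_l=h+o(1)$ uniformly, except for at most $2\gamma p+k+1$ indices, where $h_l\le2c+2$. Since $\gamma$ is arbitrary,
\[
U_i=h\,(i-\min w)+o(p),
\]
in probability, uniformly over slices $i$ and chains $w$ at $i$ with $|w|\le k$.

Now fix $0<\gamma<1$. With probability tending to one, all these chains are completed at time $(1+\gamma)hp$. The error is then at most that of $k$ synchronous iterations, hence at most $\eps$. At time $(1-\gamma)hp$, with probability tending to one, no chain $\{j\}$ with $j\le\gamma p/2$ is completed at slice $p$. These chains have total weight of order $p^{-r}\gg\eps$, and the equality case of Theorem \ref{th:upper} applies. Finally, sequential integration takes time $(1+c+o(1))p$.
\end{proof}

\begin{remark}
This slowdown already occurs for the scalar affine problem of Theorem \ref{th:upper} with $\theta=1-1/p$, which satisfies the convergence condition of \cite{MG} for large $p$. There $k$ is bounded, while the number $\kappa$ of local iterations is of order $p$. The bounded ratio expected in \cite{MG} for given propagators therefore cannot be uniform when a fixed interval is cut into more slices.
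\end{remark}

We finally turn to fixed propagators satisfying the contraction condition of \cite{MG}.

\begin{theorem}\label{th:diss}
On the random machine, fix $\theta\ge0$ and $\beta,\eta>0$ with $\theta+\beta<1$. Let $\eps=\eps_p<\eta$ satisfy $\ln(\eta/\eps)\le p^{o(1)}$, and let $k$ be the least number of synchronous iterations guaranteeing error $\eps$. With probability tending to one, both $\T_{\min}$ and $\T_{\rm dec}$ are of order $k+\ln p$, and
\[
\T_{\rm sync}/\T_{\rm dec}\asymp\min\{k,\ln p\}.
\]
If $k=o(\ln p)$, then $\T_{\min}$ and $\T_{\rm dec}$ are both $(1+o(1))\ln p$, and the gain is $(1+o(1))\,k$.
\end{theorem}
\begin{proof}
Put $\alpha=\beta/(1-\theta)<1$ and $\ell=1+\ln(\eta/\eps)$. From \eqref{eq:levels},
\begin{equation}\label{eq:geom}
M_{i,l}\le\frac{\eta}{1-\theta}\,\alpha^{l-1}.
\end{equation}
So $k=O(\ell)$, and $k<p$ for large $p$. Let $l_0\ge1$ be the largest integer with $\eta\beta^{l_0-1}>\eps$, so that $l_0\asymp\ell$. The chain $\{1,\dots,l_0\}$ has this weight at slice $l_0$ and must be completed. Hence $k\ge l_0$, $k\asymp\ell$ and $\T_{\min}\ge c\,l_0$. Each chain $\{i\}$ must also be completed at slice $i$, so
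\[
\T_{\min}\ge\max_i\phi_i(0)=(1+o(1))\ln p .
\]

For the upper bound, choose $J=O(\ell)$ such that the chains longer than $J$ have total weight at most $\eps/2$ at every slice. Apply \eqref{eq:chernoff} and \eqref{eq:geom} to the other chains. Markov's inequality and a union bound over slices give
\[
\mathbb P(\T_{\rm dec}>t)\le\frac{2p\,\eta}{\eps(1-\theta)(1-\alpha)}\,K^Je^{-\xi t}.
\]
This tends to zero for $t=\xi^{-2}\ln p+C_\xi\,\ell$, with $C_\xi$ large enough. Since $\xi<1$ is arbitrary, the statements follow from Proposition \ref{prop:sync}.
\end{proof}

\begin{remark}
The lower bounds of this section do not depend on nonlinear examples. That of Theorem \ref{th:diss} uses single chains, so Theorem \ref{th:affine}(b) extends it to the expected Euclidean error on affine problems. That of Theorem \ref{th:bounded} uses blocked chains of bounded length. It extends in the same way by Theorem \ref{th:affine}(c), for schedules with $p^{O(1)}$ tasks, since then $\Lambda=O(\ln p)$.
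\end{remark}

For the heat equation, the condition $\theta+\beta<1$ can fail for the operator norms while holding for each mode. The upper bound survives.

\begin{corollary}\label{cor:heat}
On the random machine, consider an affine problem in a Euclidean space. Suppose that the linear parts of $F_i$ and $G_i$ are independent of $i$ and diagonal in one orthonormal basis, with eigenvalues $\hat f_m$ and $\hat g_m$. Suppose also that, for some $\alpha<1$,
\[
|\hat g_m|<1,\qquad|\hat f_m-\hat g_m|\le\alpha(1-|\hat g_m|),\qquad |D_i(\lambda_{i-1}^0)_m|\le(1-|\hat g_m|)\,\omega_m,
\]
where $\sum_m\omega_m^2\le1$. For fixed $0<\xi<1$ and any $0<\eps<1$, with probability tending to one, the decoupled scheme has error at most $\eps$ on all slices at time
\[
t=\xi^{-2}\ln p+C\big(1+\ln(1/\eps)\big),
\]
where $C$ depends only on $\alpha$, $\xi$, $c$ and $\delta$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{th:upper} to each mode. By \eqref{eq:geom}, its chains of length $l$ have total weight at most $\omega_m\alpha^{l-1}$. Take the least $J$ with $\alpha^J/(1-\alpha)\le\eps/2$. The error in mode $m$ at slice $i$ is at most $\omega_m(Y_{i,m}+\eps/2)$, where $\omega_mY_{i,m}$ is the weight of the chains with $|w|\le J$ and $\hat\phi_w>t$. We have $0\le Y_{i,m}\le(1-\alpha)^{-1}$ and $\mathbb EY_{i,m}\le K^Je^{-\xi t}(1-\alpha)^{-1}$. Markov's inequality applied to $\sum_m\omega_m^2Y_{i,m}^2$ bounds the failure probability, over all slices, by $4pK^Je^{-\xi t}/((1-\alpha)\eps)^2$. This tends to zero for $C$ large enough.
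\end{proof}

For example, take $u'=-Au$, with $A$ symmetric positive definite, $\|u^{(0)}\|_2\le1$, and backward Euler steps on both levels. For an eigenvalue $z$ of $\Delta T\,A$, we have $e^{-z}\le\hat f\le\hat g=(1+z)^{-1}$. The hypotheses hold with $\omega_m=|u_m^{(0)}|$ and with the factor of \cite{GV},
\[
\alpha=\sup_{z>0}\frac{1-(1+z)e^{-z}}z<0.3 .
\]
The time bound is thus uniform in the spatial mesh and in the slice length $\Delta T$.

\section{Conclusion}
\label{sec:concl}

For black-box propagators in high dimension, the best worst-case accuracy in the maximum norm is the weight of the chains that the schedule has not completed, and Parareal with the freshest data attains it. Within this model, only the schedule can be improved. Synchronous iterations wait for the slowest chain of a given length, while the optimal time allows chains of small total weight to be left out. The decoupled scheme realizes this gain in the random model studied here. On a fixed interval, the coupled scheme loses almost all parallel speedup, because coarse information waits behind a fine task at every slice.

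These lower bounds do not exclude faster methods for low-dimensional problems or for propagators with further known structure. In particular, we claim no optimality for the heat equation itself. The exact Euclidean minimax error remains open, between Theorem \ref{th:affine} and Proposition \ref{prop:gap}, and so does the extension to multilevel methods whose coarse steps span several slices.

\end{document}
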